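# DISTANCE DISTRIBUTIONS IN COMPLEX SURVEYS: ARBITRARY SAMPLING FRACTIONS AND A SHARP LIMIT ON THE NUMBER OF VARIABLES

Claude

*Autonomous unpublished manuscript*

Survey records can be screened by referring their distance from a subpopulation center to the estimated distribution of such distances. Wang and Opsomer proved design-based asymptotic normality of this estimator at a given radius, for a fixed number $p$ of variables and a sample size $n$ of order $N^\beta$, where $N$ is the population size and $\beta>2p/(2p+1)$. We remove the relation between $n$ and $N$ and let $p$ grow. Of the design we ask only a variance bound and a central limit theorem for Horvitz–Thompson means. Under moment, nondegeneracy and local regularity conditions, normality holds for any fixed norm when $p$ is fixed. For smooth norms and subexponential projections, it holds whenever an effective dimension is $n^{o(1)}$. This range cannot be enlarged. For standard normal populations with $n^\alpha\le p=o(n)$, $\alpha>0$ and $N\ge2n$, we construct designs that satisfy both requirements and match the inclusion probabilities of simple random sampling to any prescribed order, yet give the estimator a nonnormal limit.

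*AMS subject classifications:* Primary 62D05; secondary 62G20, 60F05.

*Keywords and phrases:* design-based inference, growing dimension, method of moments, nondifferentiable estimator, outlyingness.

**1. Introduction.** A survey record can be plausible in each variable and implausible as a whole. One way to find such records is to measure how far each lies from the center of its subpopulation, and to ask what fraction of the subpopulation lies closer. Both the center and the fraction must be estimated from a sample. The method is most attractive when there are too many variables to inspect separately, and it is typically wanted in surveys that observe a very small part of the population.

Wang and Opsomer (n.d.), referred to below as WO, proposed this estimator and developed its design-based theory. Following Randles (1982), they replaced a step function of the estimated center by a smooth limit. Their main result, Theorem 2, gives asymptotic normality for general designs with a bounded design effect and normal limits for linear estimators. However, the number $p$ of variables is fixed, and the sample size must grow like $N^\beta$ with $\beta>2p/(2p+1)$. With ten variables this exponent exceeds $0.95$. Wang and Opsomer (2011) extended the approach to other nondifferentiable estimators with a parameter of fixed dimension.

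Uniform limit theorems offer another route, at the price of more structure in the design. Boistard et al. (2017) treated univariate distribution functions under conditions on inclusion probabilities up to order four. Bertail et al. (2017) and Pasquazzi (2019) studied Poisson-type and conditional Poisson designs. Han and Wellner (2021) considered a fixed Donsker class with inclusion probabilities bounded away from zero. Popov (2026) showed that their theorems need a further assumption and supplied a subgaussian one. Sinai et al. (2026) handled fitted models under strongly Rayleigh designs with a positive limiting sampling fraction. These results do not determine how many variables are admissible under design assumptions as weak as those of WO.

This article makes three contributions. First, we prove asymptotic normality with no condition relating $n$ to $N$, and with growing $p$. In fixed dimension, a bracketing argument in the manner of Bickel (1975) suffices for any norm. Its bracket count is exponential in $p$, so it stops at $p=o(\log n)$. For smooth norms and populations with subexponential projections, we reach effective dimension $n^{o(1)}$, which includes every power of $\log n$. The proof compares sample and population moment tensors in thin shells around the boundary of the ball. Moment matching was used to control half-spaces by Klivans and Meka (2013) and Gollakota et al. (2023). Its advantage here is that a moment tensor is a linear estimator, so that design variances alone control it.

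Second, we show that $n^{o(1)}$ is the exact range, even for normal populations and even if the inclusion probabilities agree with those of simple random sampling to any fixed order. Chen (2026) showed that agreement to order two does not make totals asymptotically normal. In our construction linear estimators retain their normal limits, and the failure is caused by estimating the center. The construction borrows the idea of a perturbation hidden from low-order moments (Diakonikolas et al. 2017), and the passage from approximate to exact limited independence (Alon et al. 2003).

Third, under additional moment and regularity conditions, we obtain the corresponding limits for the spatial median and for the outlyingness of a point. The latter contains a variance term that is absent from Theorem 7 of WO. All results concern one radius at a time and a nonrandom norm. We do not study variance estimation.

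Section 2 introduces the estimators and Section 3 the assumptions. Section 4 contains the limit theorems and the sharpness result. Appendix A checks the population assumptions under a model, and Appendix B gives the two longer proofs.

**2. Distance Distributions and Their Estimators.** We consider a sequence of fixed finite populations $U_\nu$. As in WO, it is enough to treat one subpopulation. Its size $N$, the dimension $p$, the vectors $y_i\in\mathbb R^p$, the norm $\|\cdot\|$ and the radius $d>0$ may all depend on $\nu$, and we suppress this index. The Euclidean norm is $|\cdot|$. A sample $S$ is drawn with inclusion probabilities $\pi_i>0$ and expected size $n=\sum_U\pi_i\to\infty$. For a scalar or vector variable $z=(z_i)_{i\in U}$, write
$$
Pz=\frac1N\sum_Uz_i,\qquad \tilde Pz=\frac1N\sum_S\frac{z_i}{\pi_i},\qquad \mathbb Gz=\sqrt n\,(\tilde Pz-Pz).
$$
The distance distribution about a center $\gamma$ and its Hájek estimator are
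$$
D_d(\gamma)=P\mathbf 1\{\|y-\gamma\|\le d\},\qquad
\widehat D_d(\gamma)=\tilde P\mathbf 1\{\|y-\gamma\|\le d\}/\tilde P1 .
$$
The mean $\mu=Py$ is estimated by $\hat\mu=\tilde Py/\tilde P1$. A median $q$ minimizes $P\|y-\gamma\|$, and $\hat q$ minimizes $\tilde P\|y-\gamma\|$. Estimators are defined arbitrarily for an empty sample. The outlyingness of a point $y^0$ and its estimator are
$$
\Omega(y^0)=D_{\|y^0-\mu\|}(\mu),\qquad \widehat\Omega(y^0)=\widehat D_{\|y^0-\hat\mu\|}(\hat\mu).
$$

Estimating a nonrandom center $\gamma$ affects only units near the boundary of the ball. To describe them, put
$$
t_i=\sqrt n\,(\|y_i-\gamma\|-d),\qquad
F_{a,h}(i)=\mathbf 1\{\|y_i-\gamma-h/\sqrt n\|\le d+a/\sqrt n\}.
$$
We regard $\lambda=\sqrt nP$ and $\tilde\lambda=\sqrt n\tilde P$ as positive measures on $U$, so that $\mathbb G=\tilde\lambda-\lambda$.

**3. Assumptions.** We begin with the design.

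ASSUMPTION 3.1. *There is a constant $K$ such that $\mathrm E(\mathbb Gz)^2\le KPz^2$ for all $\nu$ and all scalar variables $z$.*

ASSUMPTION 3.2. *If $Pz^4=O(1)$ and $\liminf\operatorname{Var}(\mathbb Gz)>0$, then $\mathbb Gz/\{\operatorname{Var}(\mathbb Gz)\}^{1/2}\xrightarrow{d}N(0,1)$.*

The first follows from the design-effect bound in Assumption 3.2(2) of WO. The second is the normality part of their Assumption 3.3. We use neither their growth condition nor their bounds on $N\pi_i/n$.

When $p$ grows, we must specify how errors in the center are measured. Fix positive definite matrices $A=A_\nu$ and let
$$
|h|_A=(h'Ah)^{1/2},\qquad \rho=\max\Big\{1,\sup_{|h|_A\le1}\|h\|\Big\},\qquad
\Theta_M=\{(a,h):|a|\le M,\ |h|_A\le M\}.
$$
The matrix is to be chosen so that $\sqrt n|\hat\gamma-\gamma|_A=O_p(1)$, and we call $\rho^2$ the *effective dimension*. In fixed dimension we take $A=I_p$. For a standard normal population with the Euclidean norm we can take $A=I_p/p$, which gives $\rho^2=p$.

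The next assumption prevents distances from piling up near the boundary.

ASSUMPTION 3.3. *For every $M$,*
$$
\omega_M(\delta):=\limsup_{\nu}\sup_{\Theta_M}\lambda(F_{a+\delta,h}-F_{a-\delta,h})\to0\quad\text{as }\delta\downarrow0 .
$$

ASSUMPTION 3.4. *One of the following holds.*

1. *The norm is arbitrary, $\rho=O(1)$ and $p=o(\log n)$.*
2. *The dimension $p$ is arbitrary, $\inf_\nu d>0$, and*
$$
\log\rho=o(\log n).\tag{1}
$$
*The norm has a gradient $\psi(v)$ at each $v\ne0$, and for a constant $\kappa$,*
$$
\|v+w\|\le\|v\|+\psi(v)'w+\kappa\|w\|^2/\|v\|.\tag{2}
$$
*Put $\psi_i=\psi(y_i-\gamma)$, with $\psi(0)=0$. For every $M$ there are $C,c>0$ such that, for large $\nu$,*
$$
\lambda\{i:j<t_i\le j+1,\ |\psi_i'h|\ge v\}\le Ce^{-cv}+n^{-c}\tag{3}
$$
*for all integers $|j|\le M\rho$, all $|h|_A\le1$ and all $v\ge0$.*

ASSUMPTION 3.5. *There are vectors $\zeta=\zeta_\nu$ such that, for every $M$,*
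$$
\sup_{|h|_A\le M}|\lambda(F_{0,h}-F_{0,0})-\zeta'h|\to0 .
$$

In the setting of WO, the dimension and norm are fixed, so Assumption 3.4(1) is automatic. Assumption 3.5 follows from their Assumptions 3.4, 3.5 and 3.6(2), with $\zeta$ the gradient of their limiting function. Assumption 3.3 is the shell bound that their proof obtains by applying their Assumption 3.6(1) uniformly over nearby centers.

Inequality (2) holds for all inner-product norms with $\kappa=1/2$, and for the $\ell_s$ norm with $\kappa=(s-1)/2$ when $2\le s<\infty$. Condition (3) asks for subexponential projections among units near the boundary. If $\rho$ is bounded, it follows from Assumption 3.3, because $|\psi_i'h|\le\|h\|\le\rho|h|_A$. Appendix A verifies the population conditions for the mean in a model that allows skewness and dependence among the variables.

**4. Main results.**

4.1. *Distances from the mean.* The key step is to show that moving the ball has the same first-order effect on the sample as on the population. This does not require a smooth limiting function.

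LEMMA 1. *Under Assumptions 3.1, 3.3 and 3.4, for every $M$,*
$$
\sup_{\Theta_M}\lambda|F_{a,h}-F_{0,0}|=O(1),\qquad
\sup_{\Theta_M}|\mathbb G(F_{a,h}-F_{0,0})|\xrightarrow{p}0 .
$$

PROOF. See Appendix B. □

We state the resulting expansion for a general center and an estimated radius, since both are needed later.

THEOREM 1. *Let Assumptions 3.1, 3.3 and 3.4 hold. Suppose that $\hat a=\sqrt n(\hat d-d)$ and $\hat h=\sqrt n(\hat\gamma-\gamma)$ satisfy $|\hat a|+|\hat h|_A=O_p(1)$. Then*
$$
\sqrt n\{\widehat D_{\hat d}(\hat\gamma)-D_d(\gamma)\}
=\mathbb G\{F_{0,0}-D_d(\gamma)\}+\sqrt n\{D_{\hat d}(\hat\gamma)-D_d(\gamma)\}+o_p(1),\tag{4}
$$
*and both leading terms are $O_p(1)$.*

PROOF. The left side multiplied by $\tilde P1$ equals
$$
\mathbb G\{F_{0,0}-D_d(\gamma)\}+\lambda(F_{\hat a,\hat h}-F_{0,0})+\mathbb G(F_{\hat a,\hat h}-F_{0,0}).
$$
By Assumption 3.1, the first term is $O_p(1)$ and $\tilde P1\xrightarrow{p}1$. By Lemma 1, the second is $O_p(1)$ and the third is $o_p(1)$. □

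THEOREM 2. *Let Assumptions 3.1–3.5 hold with $\gamma=\mu$, and suppose that*
$$
P|y-\mu|_A^2=O(1),\qquad P\{\zeta'(y-\mu)\}^4=O(1).\tag{5}
$$
*Put $z_i=F_{0,0}(i)-D_d(\mu)+\zeta'(y_i-\mu)$ and $V=\operatorname{Var}(\mathbb Gz)$. Then*
$$
\sqrt n\{\widehat D_d(\hat\mu)-D_d(\mu)\}=\mathbb Gz+o_p(1).
$$
*If $\liminf V>0$, then, whatever the behavior of $n/N$,*
$$
\sqrt{n/V}\,\{\widehat D_d(\hat\mu)-D_d(\mu)\}\xrightarrow{d}N(0,1).
$$

PROOF. We have $\hat h=\mathbb G(y-\mu)/\tilde P1$. Applying Assumption 3.1 to each coordinate of $A^{1/2}(y-\mu)$ gives $|\hat h|_A=O_p(1)$. Take $\hat d=d$ in (4). By Assumption 3.5 its second term is $\zeta'\hat h+o_p(1)$, which equals $\mathbb G\{\zeta'(y-\mu)\}+o_p(1)$ by (5) and Assumption 3.1. Since $Pz^4=O(1)$, Assumption 3.2 applies. □

In fixed dimension $V$ is the variance in Theorem 2 of WO, so their conclusion holds without their growth condition.

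4.2. *Distances from the spatial median.* For the Euclidean norm and $\gamma=q$, put
$$
v_i=y_i-q,\qquad H=P\{(I_p-\psi\psi')/|v|\},\qquad w_i=H^{-1}\psi_i .
$$

THEOREM 3. *Let Assumptions 3.1–3.5 hold for the Euclidean norm and $\gamma=q$. Suppose that $P|v|^{-2}$ and the operator norms of $H^{-1}$ and $A$ are at most $L$, where $1\le L=n^{o(1)}$. Suppose also that $P|w|_A^2+P(\zeta'w)^4=O(1)$. Then the conclusions of Theorem 2 hold for $\widehat D_d(\hat q)-D_d(q)$, with $z_i=F_{0,0}(i)-D_d(q)+\zeta'w_i$.*

PROOF. We use the convexity argument of Hjort and Pollard (1993). No $v_i$ vanishes, so $P\psi=0$. For an absolute constant $C$,
$$
\left||v-u|-|v|+\psi(v)'u-\frac{|u|^2-\{\psi(v)'u\}^2}{2|v|}\right|\le\frac{C|u|^3}{|v|^2}.
$$
This follows from Taylor's theorem if $|u|\le|v|/2$, and from the triangle inequality otherwise. Assumption 3.1, applied to $1/|v|$ and to the entries of $\psi\psi'/|v|$, shows that the sample version of $H$ has error $O_p(Ln^{-1/2})$ in operator norm. Hence, uniformly over $|h|\le n^{1/12}$,
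$$
n\tilde P(|v-h/\sqrt n|-|v|)=-h'\mathbb G\psi+\tfrac12h'Hh+O_p(Ln^{-1/4}).
$$
The quadratic is minimized at $\mathbb Gw$, whose length is $O_p(L)$. At distance $n^{-1/10}$ from this point, it exceeds its minimum by at least $n^{-1/5}/(2L)$, which dominates the error. The left side is convex and is minimized by $\hat h$, so $|\hat h-\mathbb Gw|\le n^{-1/10}$ with probability tending to one.

Thus $|\hat h-\mathbb Gw|_A=o_p(1)$ and $|\hat h|_A=O_p(1)$. Lemma 1 and Assumption 3.5 give $\sup_{|h|_A\le1}|\zeta'h|=O(1)$, so $\zeta'\hat h=\mathbb G(\zeta'w)+o_p(1)$. Conclude as in Theorem 2. □

4.3. *Outlyingness of a point.* Here the radius moves with the center. We therefore strengthen Assumption 3.5: for bounded numbers $f=f_\nu$ and every $M$,
$$
\sup_{\Theta_M}|\lambda(F_{a,h}-F_{0,0})-fa-\zeta'h|\to0.\tag{6}
$$

THEOREM 4. *Take $\gamma=\mu$, $d=\|y^0-\mu\|$ and $\psi_0=\psi(y^0-\mu)$. Let Assumptions 3.1–3.3 and 3.4(2) hold, together with (5), (6) and $P\{\psi_0'(y-\mu)\}^4=O(1)$. Then the conclusions of Theorem 2 hold for $\widehat\Omega(y^0)-\Omega(y^0)$, with*
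$$
z_i=F_{0,0}(i)-\Omega(y^0)+(\zeta-f\psi_0)'(y_i-\mu).
$$

PROOF. Take $\hat d=\|y^0-\hat\mu\|$. Convexity and (2) give
$$
0\le\hat a+\psi_0'\hat h\le\kappa\rho^2|\hat h|_A^2/(d\sqrt n)=o_p(1),
$$
and $\psi_0'\hat h=O_p(1)$ by Assumption 3.1. Insert (6) into (4) and proceed as in Theorem 2. □

Theorem 7 of WO omits the term $f\psi_0$, which is generally not negligible. For a standard normal population of fixed dimension, with the Euclidean norm, $\zeta=0$ and $f$ is the $\chi_p$ density at $d$. Under simple random sampling with $n/N\to0$, the limiting variance is $\Omega(1-\Omega)+f^2$, whereas their formula gives $\Omega(1-\Omega)$.

4.4. *Sharpness of the dimension bound.* Under a model, we say that a statement holds for *typical populations* if there are sets of populations, with model probability tending to one, such that it holds along every sequence chosen from these sets. Convergence in such a statement refers to the design alone.

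THEOREM 5. *Fix $0<\alpha<1$ and an integer $m\ge2$. Let $n$ be an integer, with $n^\alpha\le p=o(n)$, $N\ge2n$ and $n/N\to\theta$. Generate the $y_i$ independently from $N(0,I_p)$, and use the Euclidean norm with $d=\sqrt p$. Put*
$$
T_\nu=\sqrt n\{\widehat D_d(\hat\mu)-D_d(\mu)\},\qquad\tau^2=(1-\theta)/4 .
$$
*There are a constant $b=b(\alpha,m)\neq0$ and, for each population, a design of fixed size $n$ with the following properties.*

1. *Its inclusion probabilities of orders $1,\dots,m$ equal those of simple random sampling without replacement, and it satisfies Assumptions 3.1 and 3.2.*
2. *For typical populations, $T_\nu\xrightarrow{d}N(0,\tau^2)$ under simple random sampling, whereas under this design*
$$
T_\nu\xrightarrow{d}\tfrac12N(b,\tau^2)+\tfrac12N(-b,\tau^2).
$$

PROOF. See Appendix B. □

The mixture has fourth cumulant $-2b^4$, so no recentering or rescaling restores normality. If $p\le n^{1/4}$, Lemma A.1 shows that the example meets every hypothesis of Theorem 2 except (1), with $\rho^2\le p$. Thus (1) cannot be replaced by $\rho\le n^\epsilon$ for any $\epsilon>0$. Adding conditions on inclusion probabilities of bounded order does not help, as long as they admit simple random sampling. The design depends on the $y_i$, which the design-based framework permits. It marks the limit of the assumptions, and particular designs can do better, as the theorem itself shows.

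COROLLARY 1. *Consider standard normal populations with the Euclidean norm, $d=\sqrt p$, $5\le p=o(n)$ and $N\ge2n$, with $n$ an integer. Define $V$ using $\zeta=0$. For typical populations, $T_\nu/\sqrt V\xrightarrow{d}N(0,1)$ under every design satisfying Assumptions 3.1, 3.2 and $\liminf V>0$ if and only if $\log p=o(\log n)$.*

PROOF. Sufficiency follows from Theorem 2 and Lemma A.1. If the condition fails, then along a subsequence $p\ge n^\alpha$ for some $\alpha\in(0,1)$ and $n/N$ converges. Use the design of Theorem 5 there, and simple random sampling elsewhere. Step 4 of its proof, which needs only $p=o(n)$, gives $D_d(\mu)=\Pr(\chi_p^2\le p)+o_p(1)$, so $\liminf V>0$ for typical populations. □

### References.

- Alon, N., O. Goldreich, and Y. Mansour (2003). Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters* 88, 107–110.
- Bertail, P., E. Chautru, and S. Clémençon (2017). Empirical processes in survey sampling with (conditional) Poisson designs. *Scandinavian Journal of Statistics* 44, 97–111.
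- Bickel, P. J. (1975). One-step Huber estimates in the linear model. *Journal of the American Statistical Association* 70, 428–434.
- Boistard, H., H. P. Lopuhaä, and A. Ruiz-Gazen (2017). Functional central limit theorems for single-stage sampling designs. *Annals of Statistics* 45, 1728–1758.
- Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.
- Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.
- Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS 2017*.
- Gollakota, A., A. R. Klivans, and P. K. Kothari (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *Proceedings of STOC 2023*. arXiv:2211.13312.
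- Götze, F., A. Naumov, V. Spokoiny, and V. Ulyanov (2019). Large ball probabilities, Gaussian comparison and anti-concentration. *Bernoulli* 25, 2538–2563.
- Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 5, 361–374.
- Han, Q. and J. A. Wellner (2021). Complex sampling designs: uniform limit theorems and applications. *Annals of Statistics* 49, 459–485.
- Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Technical report.
- Klivans, A. and R. Meka (2013). Moment-matching polynomials. arXiv:1301.0820.
- Pasquazzi, L. (2019). Functional central limit theorems for conditional Poisson sampling. arXiv:1905.01021.
- Popov, I. (2026). Comment on "Complex sampling designs: uniform limit theorems and applications". arXiv:2612.07735.
- Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. *Annals of Statistics* 10, 462–474.
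- Sinai, A., L. Lei, X. Luo, and W. Zheng (2026). How to fit predictive models for design-based inference under complex sampling. arXiv:2612.29917.
- Wang, J. and J. D. Opsomer (n.d.). Estimating the distance distribution of subpopulations for a large-scale complex survey. Manuscript.
- Wang, J. C. and J. D. Opsomer (2011). On asymptotic normality and variance estimation for nondifferentiable survey estimators. *Biometrika* 98, 91–106.

## APPENDIX A: THE POPULATION ASSUMPTIONS UNDER A MODEL

We check the population conditions for normal location mixtures. Here the norm is Euclidean, and $n\le N$ and $d$ are nonrandom.

ASSUMPTION A.1. *The $y_i$ are independent copies of $Y=\Gamma^{1/2}(Z+W)$. Here $Z\sim N(0,I_p)$, and $W$ is independent of $Z$, has mean zero, and satisfies $\mathrm Ee^{u'W}\le C_0$ for $|u|\le c_0$, with $C_0,c_0>0$ fixed. The matrix $\Gamma$ is diagonal with entries $\sigma_l\ge0$, and*
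$$
\sum_l\sigma_l=\sum_l\sigma_l^2=:r>0,\qquad \max_l\sigma_l^2\le r/5,\qquad d\asymp\sqrt r,\qquad p\le n^{1/4}.
$$

The first equality only fixes the unit of measurement. It makes $r=(\operatorname{tr}\Gamma)^2/\operatorname{tr}\Gamma^2\in[1,p]$ the effective rank of $\Gamma$.

LEMMA A.1. *Under Assumption A.1, take $\gamma=\mu$ and $A=(\Gamma+I_p)/r$. Then $\rho^2\le r$, and typical populations satisfy (3), (5) and (6), hence also Assumptions 3.3 and 3.5. In particular, they satisfy Assumption 3.4(2) if $\log r=o(\log n)$. If $W$ is symmetric, then $\zeta=0$.*

PROOF. The bound on $\rho$ is immediate. Let $Q$ be the law of $Y$. For $|h|_A\le1$ and $g\in\mathbb R^p$, put
$$
\eta_h=Y'h/\sqrt r,\qquad R_g=(|Y|^2-2Y'g)/\sqrt r .
$$
Then $\eta_h=u'(Z+W)$ with $|u|\le1$.

We use a characteristic function bound familiar for Gaussian quadratic forms (see Götze et al. 2019). For complex $|z|\le c_0$, condition on $W$ and absorb $e^{(\operatorname{Re}z)u'Z}$ by shifting $Z$. Since $|\mathrm Ee^{\mathrm i(xZ_l^2+x'Z_l)}|\le(1+4x^2)^{-1/4}$ for real $x,x'$, we obtain
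$$
|\mathrm Ee^{z\eta_h+\mathrm isR_g}|\le C\prod_l(1+4s^2\sigma_l^2/r)^{-1/4}\le C(1+4s^2/5)^{-5/4}.\tag{7}
$$
The last step uses $\log(1+xw)\ge5w\log(1+x/5)$ for $x\ge0$ and $0\le w\le1/5$. Fourier inversion with $z=\pm c_0$ shows that, for every interval $J$ and real $v$,
$$
Q\{R_g\in J,\ |\eta_h|\ge v\}\le C|J|e^{-c_0v}.\tag{8}
$$

By Cauchy's estimates, a bound of the form (7) also holds for $|\mathrm E\eta_h^ke^{\mathrm isR_g}|$, $k\le2$. We may therefore differentiate
$$
G(g,v):=Q\{R_g\le v\}=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\mathrm Ee^{\mathrm is(R_g-v)}\,\frac{ds}s
$$
twice under the integral. Its first and second derivatives in directions $(h,w)$ with $|h|_A,|w|\le1$ are uniformly bounded. Let $B_{a,h}$ be the ball with center $h/\sqrt n$ and radius $d+a/\sqrt n$. Then
$$
Q(B_{a,h})=G\big(h/\sqrt n,\ \{(d+a/\sqrt n)^2-|h|^2/n\}/\sqrt r\big).
$$
Taylor's theorem at $(0,d^2/\sqrt r)$ gives, uniformly over $|a|,|h|_A\le2\log n$,
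$$
\sqrt n\{Q(B_{a,h})-Q(B_{0,0})\}=fa+\zeta'h+O(\sqrt{r/n}\,\log^2n),\tag{9}
$$
with $f=O(1)$ and $\zeta'A^{-1}\zeta=O(1)$. If $W$ is symmetric, $G$ is even in $g$ and $\zeta=0$.

To pass to the finite population, we use the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1). For a class of sets with shatter function $\mathcal S$, they give, with probability at least $1-2/N$ and simultaneously over the class,
$$
|P(E)-Q(E)|\le\epsilon\sqrt{Q(E)}+\epsilon^2,\qquad \epsilon^2=4\log\{4N\mathcal S(2N)\}/N.\tag{10}
$$
Take differences of two balls, intersected with a half-space or with $\mathbb R^p$. Then $\mathcal S(2N)\le(2N+1)^{3(p+1)}$, so $\epsilon^2\le Cp\log n/n$.

We have $\operatorname{tr}(A\Gamma)=2$, and hence $\zeta'\Gamma\zeta\le2\zeta'A^{-1}\zeta=O(1)$. Thus $\mathrm E|Y|_A^4$ and $\mathrm E(\zeta'Y)^8$ are bounded. By Chebyshev's inequality, typical populations satisfy (5) and $\sqrt n|\mu|_A\le\log n$.

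Now $F_{a,h}$ is the indicator of $B_{a,h+\sqrt n\mu}$. By (8), any two of the balls in (9) differ by $Q$-mass $O(\sqrt{r/n}\log n)$. By (10), replacing $\sqrt nQ$ by $\lambda$ on such differences costs $O(n^{-1/16}\log n)$. This proves (6).

Finally, for large $\nu$ the set in (3) lies in $\{R_\mu\in J,\ |\eta_h|\ge c'v-1\}$, where $|J|\le C/\sqrt n$ and $c'>0$ is fixed. This is a union of two sets in the class. By (8) and (10), its $\lambda$-mass is at most $Ce^{-c_0c'v}+O(n^{-1/8}\log n)$, which gives (3). □

## APPENDIX B: PROOFS

### Proof of Lemma 1

Take $M\ge1$. Summing Assumption 3.1 over coordinates gives, for vectors $z_i$ of any dimension,
$$
\mathrm E|\mathbb Gz|^2\le Kn^{-1/2}\lambda|z|^2.\tag{11}
$$
Positivity of $\lambda$ and $\tilde\lambda$ gives
$$
|\mathbb Gz|\le\max(|\mathbb Gl|,|\mathbb Gu|)+\lambda(u-l)\quad\text{whenever }l\le z\le u.\tag{12}
$$
Covering $[-T,T]$ by finitely many short intervals in Assumption 3.3 shows that $\lambda\{|t|\le T\}=O(1)$ for each $T$.

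*The case of Assumption 3.4(1).* The triangle inequality gives
$$
|F_{a,h}-F_{0,0}|\le\mathbf 1\{|t|\le|a|+\rho|h|_A\},
$$
which proves the first assertion. Fix $\delta>0$. Take a $\delta$-net of $[-M,M]$, and a $(\delta/\rho)$-net of $\{|h|_A\le M\}$ in $|\cdot|_A$ with at most $(1+2M\rho/\delta)^p=n^{o(1)}$ points. Each $F_{a,h}$ lies between $F_{a_0-2\delta,h_0}$ and $F_{a_0+2\delta,h_0}$ for some net points $a_0,h_0$.

By (11), each of the $n^{o(1)}$ variables $\mathbb G(F_{a_0\pm2\delta,h_0}-F_{0,0})$ has second moment $O(n^{-1/2})$. Their largest absolute value is therefore $o_p(1)$. By (12), the supremum in the lemma is at most $\omega_M(2\delta)+o_p(1)$. Let $\delta\downarrow0$.

*The case of Assumption 3.4(2).* All suprema in $h$ are over $|h|_A\le M$. Write $s_h(i)=\psi_i'h$ and $E_j=\{j<t\le j+1\}$, and use (3) with $3M$ in place of $M$.

*Step 1: moments.* The vectors $x_i=A^{-1/2}\psi_i$ satisfy $|x_i|\le\rho$, and $s_h^k=\langle x^{\otimes k},(A^{1/2}h)^{\otimes k}\rangle$. Apply (11) to $\mathbf 1_Ex^{\otimes k}$ and use the Cauchy–Schwarz inequality. For each fixed integer $k\ge0$, uniformly over nonrandom $E\subset E_j$ with $|j|\le3M\rho$,
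$$
\mathrm E\sup_h|\mathbb G(\mathbf 1_Es_h^k)|^2\le K(C+1)(M\rho)^{2k}n^{-1/2}\to0.\tag{13}
$$
Integrating (3) over $0\le v\le\rho$ gives
$$
\sup_h\lambda(\mathbf 1_E|s_h|^k)\le Ck!(M/c)^k+n^{-c}(M\rho)^k=Ck!(M/c)^k+o(1).\tag{14}
$$
Both limits use (1).

*Step 2: continuous functions.* Let $E=\{t\in J\}$ for a fixed interval $J\subset(j,j+1]$. We claim that, for bounded continuous $\phi$,
$$
\sup_h|\mathbb G\{\mathbf 1_E\,\phi(s_h)\}|\xrightarrow{p}0.\tag{15}
$$
By (13) and a diagonal argument, there are $k_\nu\to\infty$ and events of probability tending to one on which $\sup_h|\mathbb G(\mathbf 1_Es_h^k)|\le1/k_\nu$ for all $k\le k_\nu$. For each $\nu$, choose any sample in this event and any $h$. Consider the images under $s_h$ of the restrictions of $\lambda$ and $\tilde\lambda$ to $E$.

These are positive measures on $\mathbb R$ whose moments of each order, including order zero, are bounded. Every subsequence thus has a further subsequence along which both converge weakly, with convergence of all moments. The two limits have the same moments. By (14), their even moments are at most $Ck!(M/c)^k$, so their moment generating functions are finite near zero and the limits coincide. Hence $\mathbb G\{\mathbf 1_E\phi(s_h)\}\to0$ along the chosen sequence. The choices were arbitrary, so (15) follows.

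*Step 3: distant units.* For an integer $T\ge3$, let $R_{T,h}=\{|t|\ge T,\ |s_h|\ge|t|/2\}$. Since $|s_h|\le M\rho$,
$$
\mathbf 1_{R_{T,h}}\le\sum_{T-1\le|j|\le3M\rho}16j^{-2}\,\mathbf 1_{E_j}s_h^2 .
$$
Using (13) and (14) with $k=2$, we obtain a constant $C'$, not depending on $T$, such that
$$
\limsup_\nu\mathrm E\sup_h(\lambda+\tilde\lambda)(R_{T,h})\le C'/T.\tag{16}
$$

*Step 4: brackets.* Let $1/\delta$ be a positive integer, and put $\bar t=\delta\lceil t/\delta\rceil$. Choose a continuous $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[\delta,\infty)$. For the finitely many $b\in\delta\mathbb Z$ with $|b|\le M+3$, set $\chi_{b,h}=\chi(\bar t-s_h-b)$.

If $T\ge2M+10$, then $\chi_{b,h}-F_{0,0}$ vanishes outside $\{-T<t\le T\}\cup R_{T,h}$. The first of these sets is a finite union of cells $\{\bar t=j\delta\}$. On each cell, $\chi_{b,h}-F_{0,0}$ is a fixed bounded continuous function of $s_h$. Using (15) and (16), and letting $T\to\infty$ for the second assertion, we get
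$$
\sup_h\lambda|\chi_{b,h}-F_{0,0}|=O(1),\qquad\sup_h|\mathbb G(\chi_{b,h}-F_{0,0})|\xrightarrow{p}0.\tag{17}
$$

If $\|y_i-\gamma\|\ge d/2$, convexity and (2) give, for large $\nu$,
$$
0\le\sqrt n\,(\|y_i-\gamma-h/\sqrt n\|-d)-\{t_i-s_h(i)\}\le\frac{2\kappa M^2\rho^2}{d\sqrt n}\le\delta .
$$
It follows that $F_{b-\delta,h}\le\chi_{b,h}\le F_{b+2\delta,h}$ on these units. On the remaining units all three functions equal one for large $\nu$. Given $|a|\le M$, take $b=\delta\lfloor a/\delta\rfloor$. Then
$$
F_{b-3\delta,h}\le\chi_{b-2\delta,h}\le F_{a,h}\le\chi_{b+2\delta,h}\le F_{b+4\delta,h}.
$$
With (17), this proves the first assertion of the lemma. With (12) and (17), it bounds the supremum in the second by $\omega_{M+1}(4\delta)+o_p(1)$. Let $\delta\downarrow0$. □

### Proof of Theorem 5

We alter a simple random sample in about $\sqrt n$ places near the boundary, using the rest of the sample to decide how. We may assume $m\ge8$. Except in Step 3 and in the final paragraph, probabilities refer jointly to the model and the design. We use the fact that the density of $\chi_p-\sqrt p$ is bounded uniformly in $p$ and converges locally uniformly to $\pi^{-1/2}e^{-x^2}$.

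*Step 1: preparation.* Fix an integer $k\ge3(m+1)/\alpha$ and define the real function
$$
g(w)=c_k\sum_{\omega=-k}^k(-1)^\omega\binom{2k}{k+\omega}e^{\omega^2/2}e^{\mathrm i\omega w},
$$
where $c_k>0$ makes the absolute values of the coefficients sum to one. Then $|g|\le1$, and $\mathrm Eg(Z)=0$ for standard normal $Z$. With $\varphi$ and $\Phi$ the normal density and distribution function, put
$$
\Psi(t)=\mathrm E\{g(Z)\Phi(Z-\sqrt2\,t)\}.
$$
Its derivative is $-\sqrt2\,\{(g\varphi)*\varphi\}(\sqrt2t)$. This is not identically zero, because $g\not\equiv0$ and the Fourier transform of $\varphi$ has no zeros. Choose a compact interval $J$ such that
$$
b:=\frac1{2\sqrt\pi}\int_J\Psi(t)\,dt\ne0 .
$$

Draw $2n$ distinct units in uniformly random order and arrange them in $n$ pairs. Their values $X_j^+,X_j^-$ are independent $N(0,I_p)$ vectors. A sign vector $\xi\in\{-1,1\}^n$ selects the unit with value $X_j^{\xi_j}$ from pair $j$. Uniform signs give simple random sampling. Signs that are fair and $m$-wise independent given the pairs give the same inclusion probabilities up to order $m$, because the inclusion of $m$ given units depends on at most $m$ signs.

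Put
$$
G_j=\frac{X_j^++X_j^-}{\sqrt2},\qquad H_j=\frac{X_j^+-X_j^-}{\sqrt2},\qquad u_j=\frac{X_j^+}{|X_j^+|},\qquad t_j^+=\sqrt n\,(|X_j^+|-d),
$$
$$
B=\{j:t_j^+\in J\},\qquad a_{jl}=u_j'H_l/\sqrt n,\qquad W_j=\sum_{l\notin B}a_{jl}\xi_l\quad(j\in B).
$$
The size of $B$ is binomial, and $|B|/\sqrt n\xrightarrow{p}|J|/\sqrt\pi$. Let $\mathcal E$ be the event that
$$
|B|\le n^{3/5},\qquad\max_{j\ne l}|a_{jl}|\le\frac{\log n}{\sqrt n},\qquad
\max_{j,j'\in B}\Big|\sum_{l\notin B}a_{jl}a_{j'l}-\mathbf 1\{j=j'\}\Big|\le n^{-\alpha/3}.\tag{18}
$$
Then $\Pr(\mathcal E)\to1$. The second bound holds because $\sqrt na_{jl}$ is standard normal. For the third, Bernstein's inequality and a union bound put every sum $\sum_{l\ne j,j'}a_{jl}a_{j'l}$ within $n^{-1/2}\log n$ of $u_j'u_{j'}$, with probability tending to one. Likewise $|u_j'u_{j'}|\le p^{-1/2}\log n$ for all $j\ne j'$. Removing the terms with $l\in B$ costs at most $n^{-2/5}\log^2n$.

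*Step 2: the design.* Let $\varepsilon$ be an independent fair sign. Given $\varepsilon$ and pairs in $\mathcal E$, consider the probability density
$$
L(\xi)=\prod_{j\in B}\{1+\varepsilon\xi_jg(W_j)\}
$$
with respect to uniform signs. Write $\mathrm E_0$ for expectation under uniform signs and $\xi_I=\prod_{j\in I}\xi_j$. The Fourier coefficients of $L$ are
$$
\widehat L(I)=\mathrm E_0(L\xi_I)=\varepsilon^{|I\cap B|}\,\mathrm E_0\Big\{\xi_{I\setminus B}\prod_{j\in I\cap B}g(W_j)\Big\}.
$$
They vanish for nonempty $I$ disjoint from $B$. We claim that, uniformly on $\mathcal E$,
$$
\max_{1\le|I|\le m}|\widehat L(I)|=O(n^{-m-1}).\tag{19}
$$

Let $I\cap B=\{j_1,\dots,j_s\}$ with $s\ge1$. Expand each factor $g$ and fix the frequencies $\omega_2,\dots,\omega_s$. Up to sign and the factor $c_k$, the sum over $\omega_1$ is the central difference of order $2k$ at zero of the entire function
$$
\Xi(z)=e^{z^2/2}\prod_{l\in I\setminus B}(\mathrm i\sin\beta_l)\prod_{l\notin I\cup B}\cos\beta_l,\qquad
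\beta_l=za_{j_1l}+\sum_{e=2}^s\omega_ea_{j_el}.
$$
For complex $|z|\le n^{\alpha/6}$, (18) gives
$$
\sum_{l\notin B}|\beta_l|^4=o(1),\qquad\sum_{l\notin B}\beta_l^2=z^2+\sum_{e=2}^s\omega_e^2+O(1).
$$
For complex $|\beta|\le1/2$, we have $|\sin\beta|\le|\cos\beta|$ and $|\log\cos\beta+\beta^2/2|\le|\beta|^4$. Hence, on this disc,
$$
|\Xi(z)|\le\exp\Big\{\tfrac12\operatorname{Re}\Big(z^2-\sum_{l\notin B}\beta_l^2\Big)+\sum_{l\notin B}|\beta_l|^4\Big\}=O(1).
$$
The central difference is bounded by $\max_{[-k,k]}|\Xi^{(2k)}|$, which is $O(n^{-\alpha k/3})$ by Cauchy's estimate. Summing over the remaining frequencies proves (19).

Let $\Pi=\sum_{1\le|I|\le m}\widehat L(I)\xi_I$ and $\delta=\max_\xi|\Pi(\xi)|$. By (19), $\delta=O(1/n)$. The function
$$
L^*=(L-\Pi+\delta)/(1+\delta)
$$
is a probability density with $\mathrm E_0|L^*-L|\le3\delta$. Its coefficients vanish for $1\le|I|\le m$ and for all nonempty $I$ disjoint from $B$. Under $L^*$, therefore, the signs are fair and exactly $m$-wise independent, and those outside $B$ are fully independent.

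The design draws the pairs and $\varepsilon$. It then draws $\xi$ from $L^*$ on $\mathcal E$, and uniformly otherwise. It has the required inclusion probabilities, so Assumption 3.1 holds with $K=1$.

*Step 3: linear estimators.* On $\mathcal E$, obtain $\xi^0$ from $\xi$ by replacing the signs in $B$ by fresh fair signs. Off $\mathcal E$, put $\xi^0=\xi$. Then $\xi^0$ is uniform and independent of the population, the pairs and $\varepsilon$. A superscript $0$ will refer to the resulting simple random sample.

Fix a population and a variable $z$. Let $\Delta_j$ be half the difference of its values in pair $j$, so that $\mathrm E\Delta_j^4\le Pz^4$. Pairwise independence and the Cauchy–Schwarz inequality give
$$
\mathrm E(\mathbb Gz-\mathbb G^0z)^2=\frac2n\,\mathrm E\Big(\mathbf 1_{\mathcal E}\sum_{j\in B}\Delta_j^2\Big)\le2n^{-1/5}(Pz^4)^{1/2}.
$$
Simple random sampling with $n\to\infty$ and $n\le N/2$ satisfies Assumption 3.2, since the moment conditions there imply the Lindeberg condition of Hájek (1960). Hence so does our design. This proves part 1.

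*Step 4: simple random sampling.* Write $\iota(x)=\mathbf 1\{|x|\le d\}$. For $s\ge n$, take independent $N(0,I_p)$ vectors $X_1,\dots,X_s$ with average $\bar X$, and put $e_j=\iota(X_j-\bar X)-\iota(X_j)$. Since $X_j-\bar X\sim N(0,(1-1/s)I_p)$, the density bound gives $\mathrm Ee_j=O(\sqrt p/s)$. Since $|\bar X|\xrightarrow{p}0$, it also gives $\mathrm Ee_j^2\to0$.

For $j\ne l$, $\operatorname{Cov}(e_j,e_l)$ is a signed sum of four covariances. Each involves even indicator functions of two standard normal vectors with cross-covariance $\varrho I_p$, where $|\varrho|\le1/(s-1)$. An even function has no Hermite component of degree one, so Mehler's formula bounds each covariance by $\varrho^2$ in absolute value. Therefore $s^{-1/2}\sum_je_j\to0$ in mean square.

Apply this to the sample, with $s=n$, and to the population, with $s=N$. We obtain
$$
T_\nu^0=\mathbb G^0\iota(y)+o_p(1),\qquad P\iota(y)\xrightarrow{p}\tfrac12.\tag{20}
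$$

*Step 5: a common center.* Let $\bar\mu=n^{-1}\sum_{l\notin B}X_l^{\xi_l}$. The differences $\hat\mu-\bar\mu$ and $\hat\mu^0-\bar\mu$ are each $(\sqrt2\,n)^{-1}$ times the sum of two of the vectors
$$
\sum_BG_j,\qquad\sum_B\xi_jH_j,\qquad\sum_B\xi_j^0H_j .
$$
Let $R$ be any of the three, and let $X$ range over the $2n$ paired values. We claim that
$$
|R|^2=O_p(n^{3/5}p),\qquad\max_X|X'R|=o_p(\sqrt{np}).\tag{21}
$$

Multiplying whole pairs by independent fair signs preserves their law and the set $B$. In all three cases we may thus take $R=\sum_B\sigma_jv_j$, where $v_j$ is $G_j$ or $H_j$, and the signs $\sigma_j$ are fair and 8-wise independent given the pairs. With probability tending to one, $|B|\le n^{3/5}$, all $|X|$ and $|v_j|$ are at most $2\sqrt p$, and $|X'v_j|\le\sqrt p\log n$ whenever $X$ is not in pair $j$.

On this event the conditional second moment of $R$ gives the first claim. The pair containing $X$ contributes at most $4p=o(\sqrt{np})$ to $|X'R|$. The remaining sum has conditional eighth moment at most $105(n^{3/5}p\log^2n)^4$. Its maximum over $X$ is therefore $O_p(n^{1/8+3/10}\sqrt p\log n)=o_p(\sqrt{np})$. This proves (21).

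Since $|\hat\mu^0|^2=O_p(p/n)$, (21) shows that all three centers $\hat\mu,\hat\mu^0,\bar\mu$ have squared length $O_p(p/n)=o_p(\sqrt{p/n})$. It then shows that the squared distances from $X$ to the three centers differ by $o_p(\sqrt{p/n})$, uniformly in $X$.

Given $\xi^0$, each $X-\hat\mu^0$ is $N(0,(1\pm1/n)I_p)$. For fixed $\eta>0$, the expected number of $X$ with $\big||X-\hat\mu^0|^2-p\big|\le\eta\sqrt{p/n}$ is thus at most $C\eta\sqrt n$. Letting $\eta\downarrow0$, we see that $\iota(X-\hat\mu)$, $\iota(X-\hat\mu^0)$ and $\iota(X-\bar\mu)$ agree for all but $o_p(\sqrt n)$ values $X$. Consequently
$$
T_\nu-T_\nu^0=\frac1{2\sqrt n}\sum_{j\in B}(\xi_j-\xi_j^0)\Lambda_j+o_p(1),\qquad
\Lambda_j=\iota(X_j^+-\bar\mu)-\iota(X_j^--\bar\mu).\tag{22}
$$

*Step 6: the shift.* Replacing $L^*$ by $L$ changes probabilities by $O(1/n)$. Under $L$, given the pairs, $\varepsilon$ and the signs outside $B$, the variables $\xi_j-\xi_j^0$, $j\in B$, are independent and bounded, with means $\varepsilon g(W_j)$. Since $|B|/n\xrightarrow{p}0$, Chebyshev's inequality turns (22) into
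$$
T_\nu-T_\nu^0=\frac{\varepsilon}{2\sqrt n}\sum_{j\in B}g(W_j)\Lambda_j+o_p(1).\tag{23}
$$

The last sum depends only on the pairs and $\xi^0$. Condition on the $\sigma$-field $\mathcal A$ generated by $B$, the pairs outside $B$, and $\xi^0$. The pairs in $B$ are then independent and identically distributed. Within such a pair, $u_j$, $t_j^+$ and $X_j^-$ are independent, $u_j$ is uniform on the sphere, and the law of $t_j^+$ tends to the uniform law on $J$. Put
$$
\bar H=n^{-1/2}\sum_{l\notin B}\xi_l^0H_l,\qquad\bar G=n^{-1/2}\sum_{l\notin B}G_l,
$$
so that $W_j=u_j'\bar H$ and $\sqrt n\,\bar\mu=(\bar H+\bar G)/\sqrt2$.

If these two sums ran over all $l$, they would be independent $N(0,I_p)$ vectors. By (21), the omitted parts have squared length $o_p(p)$. The Gram matrix of $\bar H/\sqrt p$ and $\bar G/\sqrt p$ therefore tends to $I_2$ in probability. It follows that the conditional law of $(u_j'\bar H,u_j'\bar G)$ tends weakly to $N(0,I_2)$, in probability.

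The inequality $|X_j^+-\bar\mu|\le d$ is equivalent to
$$
t_j^+\le\frac{2|X_j^+|\sqrt n\,u_j'\bar\mu-\sqrt n\,|\bar\mu|^2}{|X_j^+|+d}
=\frac{u_j'\bar H+u_j'\bar G}{\sqrt2}+o_p(1),
$$
where we used $\sqrt n|\bar\mu|^2/d=O_p(\sqrt{p/n})$. Hence
$$
\mathrm E\{g(W_j)\iota(X_j^+-\bar\mu)\mid\mathcal A\}\xrightarrow{p}\frac1{|J|}\int_J\Psi(t)\,dt .
$$
The corresponding expectation with $X_j^-$ factorizes, and it tends to zero because $\mathrm Eg(Z)=0$. Another application of Chebyshev's inequality, together with $|B|/\sqrt n\xrightarrow{p}|J|/\sqrt\pi$, shows that the right side of (23) is $b\varepsilon+o_p(1)$. With (20),
$$
T_\nu=\mathbb G^0\iota(y)+b\varepsilon+o_p(1).\tag{24}
$$

By Markov's inequality, a remainder that tends to zero in joint probability does so in design probability for typical populations. For typical populations, also $P\iota(y)\to1/2$, so $\mathbb G^0\iota(y)\xrightarrow{d}N(0,\tau^2)$ by Hájek's theorem. This variable is independent of $\varepsilon$. Part 2 now follows from (20) and (24). □
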